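\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\,{\rm d}}

\title{An elementary proof of the service-time equations\\
for gap acceptance in Markov modulated traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a gap acceptance model, a driver on a minor road waits for a car-free
interval of length $T$ on a major road. For constant $T$ and Markov modulated
Poisson traffic with finitely many phases, Abhishek, Boon and N\'u\~nez-Queija
gave a linear system for the joint transform of the driver's service time and
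the final phase. We prove their theorem by writing down one scalar identity
along a fixed path of the background process and taking its expectation. The
proof needs only Fubini's theorem and the Markov property at a deterministic
time. It involves no transform inversion, differential equation or Markov
renewal theory, and it shows that the system has exactly one solution whenever
$\mathrm{Re}(s)\geq 0$. We then solve the system in closed form for any finite
number of phases, and treat independent random critical headways in the same way.

\medskip\noindent
\textbf{Keywords:} gap acceptance, Markov modulated Poisson process, Cox
process, semi-Markov service times.
\end{abstract}

\section{Introduction}

The delay of a road user who waits for a large enough gap in a traffic stream
is a classical subject, going back to Adams \cite{adams} and Tanner
\cite{tanner}. Weiss and Maradudin \cite{weiss} approached it by renewal
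arguments and also considered semi-Markov gaps. The smallest acceptable gap $T$
is called the \emph{critical headway}. It may be constant (behavior B$_1$),
drawn afresh at each attempt (B$_2$), or drawn once per driver (B$_3$). The same
problem occurs in computer reliability, where a task restarts after each
failure; see \cite{alt} for Markov renewal models and \cite{air} for Poisson
failures with a deterministic, time-varying rate.

To describe platoons, Abhishek, Boon, Mandjes and N\'u\~nez-Queija
\cite{platoon} let the cars on the major road form a Markov modulated Poisson
process (MMPP). Abhishek, Boon and N\'u\~nez-Queija \cite{source} then analyzed
the minor road as a queue with batch arrivals and semi-Markov service times.
The link between the traffic model and the queue is their Theorem~1, a linear
system for the Laplace--Stieltjes transform (LST) of the service time under
B$_1$.

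The proof in \cite{source} begins by finding the joint law of the time of the
first car and the phase at that time. Two systems of equations are solved in the
transform domain, the solutions are compared, and the transforms are inverted.
The MMPP is then restarted at the first car. The shortest alternative we know of
is to quote that the arrival times and phases of an MMPP form a Markov renewal
sequence with a matrix-exponential kernel \cite{cookbook}, and to apply the
renewal argument to this sequence. The work then lies in the quoted result,
which is usually obtained from the Kolmogorov equations and the strong Markov
property. Both routes determine the law of the process at a random time and
restart the background process there.

The contribution of this paper is a proof that needs neither step. We fix the
path of the background process \emph{before} looking at the first car. The time
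of that car is then a function of a single exponential variable, and restarting
just means discarding this variable. When the background process is averaged
out, the time of the first car has become a variable of integration, so the
ordinary Markov property applies. The same calculation gives uniqueness of the
solution, which is not discussed in \cite{source}.

The ingredients are classical, and we claim only their use to simplify this
proof. Splitting at the first car is the renewal argument of
\cite{weiss,source}. Conditioning on a random intensity is due to Cox
\cite{cox}, and its combination with an independent exponential threshold is
familiar from killed Markov processes and from credit risk \cite{lando}. With
the path fixed, the model is the inhomogeneous gap problem of \cite{air}. No
theorem from these papers is used below. We do not revisit the queueing analysis
of \cite{source}, which takes the service-time LST as its input.

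Section~\ref{sec:model} sets up the model. Section~\ref{sec:service} contains the
theorem and its proof, followed by the closed-form solution and the behaviors
B$_2$ and B$_3$. Section~\ref{sec:examples} gives two short examples.

\section{The gap acceptance model}\label{sec:model}

We describe the traffic on the major road first, and then the service time of a
driver on the minor road.

\subsection{Model description}

The background process $J=(J(t))_{t\geq0}$ is a continuous-time Markov chain on
$\{1,\dots,N\}$ with right-continuous paths and generator $Q=[\mu_{ij}]$. It need
not be irreducible. We write $\P_i$ and $\E_i$ when $J(0)=i$. Given $J$, cars pass
on the major road as a Poisson process with intensity $q_{J(t)}$, where
$q_1,\dots,q_N\geq0$. Put $q_{\max}=\max_i q_i$.

We use the usual construction of this process. Let $\xi_1,\xi_2,\dots$ be
independent exponential variables with mean one, independent of $J$. Along a
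fixed background path $x$, set $\tau_0=0$ and let the $n$-th car pass at time
\begin{equation}\label{eq:cars}
\tau_n=\inf\Big\{t\geq\tau_{n-1}:\int_{\tau_{n-1}}^{t}q_{x(u)}\dd u\geq\xi_n\Big\},
\qquad \inf\emptyset=\infty .
\end{equation}
Taking $x=J$ gives the MMPP. For fixed $x$, the probability that $\tau_1>t$ is
\[
Z_x(t)=\exp\Big(-\int_0^t q_{x(u)}\dd u\Big),
\]
so $\tau_1$ has the (possibly defective) density $q_{x(t)}Z_x(t)$ on $(0,\infty)$.

\subsection{Service time}

\begin{definition}[Service time]\label{def:service}
Consider a driver with critical headway $T\in(0,\infty)$ who reaches the stop
line at time $0$. Let $\nu$ be the first $n\geq1$ with $\tau_n-\tau_{n-1}>T$. The
driver waits until $\tau_{\nu-1}$ and takes time $T$ to cross, so the service time
is $G=\tau_{\nu-1}+T$.
\end{definition}

By \eqref{eq:cars}, $\nu$ is at most the first $n$ with $\xi_n>q_{\max}T$. Hence
$G$ is almost surely finite, whatever the path. As in
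\cite[(3.1)--(3.2)]{source}, the conditional service-time LST is
\[
\tilde G_{ij}(s)=\E_i\big[e^{-sG}1_{\{J(G)=j\}}\big],\qquad \mathrm{Re}(s)\geq0 .
\]

\section{The service-time transform}\label{sec:service}

We take the three types of driver behavior in turn.

\subsection{$\mathbf{B_1}$ (Constant critical gap)}

For $i,j=1,\dots,N$, define
\begin{equation}\label{eq:phi}
\phi_{ij}(t)=\P_i(\tau_1>t,\ J(t)=j)=\E_i\big[Z_J(t)1_{\{J(t)=j\}}\big],
\qquad \psi_{ij}(t)=\phi_{ij}(t)\,q_j .
\end{equation}
This is the function $\psi$ derived and used in \cite[(3.10), (3.15)]{source}. The
earlier display (3.4) of that paper omits the factor $q_j$ for $i\neq j$. This is
a misprint, as Example~2 below confirms. We can now state Theorem~1 of
\cite{source}, with uniqueness made explicit.

\begin{theorem}\label{thm:main}
Let $T\in(0,\infty)$ be constant and let $\mathrm{Re}(s)\geq0$. Then
$\tilde G(s)=[\tilde G_{ij}(s)]$ is the unique solution of
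\begin{equation}\label{eq:main}
\tilde G_{ij}(s)=e^{-sT}\phi_{ij}(T)
+\sum_{k=1}^N\tilde G_{kj}(s)\int_0^T e^{-st}\psi_{ik}(t)\dd t,
\qquad i,j=1,\dots,N .
\end{equation}
\end{theorem}

\begin{proof}
Fix $s$ and $j$. For a fixed path $x$, let $g(x)$ be the expectation of
$e^{-sG}1_{\{x(G)=j\}}$ over $\xi_1,\xi_2,\dots$. Thus $|g|\leq1$ and
$\tilde G_{ij}(s)=\E_i[g(J)]$.

If $\tau_1>T$, then $G=T$. If $\tau_1=t\leq T$, then by \eqref{eq:cars} the
remaining time $G-t$ is the service time built from the path $x(t+\cdot)$ and the
variables $\xi_2,\xi_3,\dots$, which are independent of $\tau_1$. Therefore
\begin{equation}\label{eq:path}
g(x)=e^{-sT}Z_x(T)1_{\{x(T)=j\}}
+\int_0^T e^{-st}\,q_{x(t)}Z_x(t)\,g\big(x(t+\cdot)\big)\dd t .
\end{equation}
Put $x=J$ and apply $\E_i$, which passes under the integral because the integrand
is bounded. Since $Z_J(t)$ depends only on the path up to time $t$, the Markov
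property at the fixed time $t$ gives
\[
\E_i\big[q_{J(t)}Z_J(t)\,g\big(J(t+\cdot)\big)\big]
=\sum_{k=1}^N\phi_{ik}(t)\,q_k\,\tilde G_{kj}(s),
\]
and \eqref{eq:path} becomes \eqref{eq:main}.

For uniqueness, observe that for every $i$,
\[
\sum_{k=1}^N\Big|\int_0^T e^{-st}\psi_{ik}(t)\dd t\Big|
\leq\E_i\int_0^T q_{J(t)}Z_J(t)\dd t=1-\E_i[Z_J(T)]\leq1-e^{-q_{\max}T}.
\]
The largest absolute difference $d$ between corresponding entries of two solutions
thus satisfies $d\leq(1-e^{-q_{\max}T})\,d$, so $d=0$.
\end{proof}

The proof did not require a formula for $\phi$. Such a formula is needed only to
evaluate the solution. In \cite{source} the coefficients of \eqref{eq:main} are
worked out for $N=2$ by partial fractions. The following corollary gives the
solution for every $N$. Its first assertion is well known \cite{cookbook}, and we
include a proof for completeness.

\begin{corollary}\label{cor:closed}
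Let $\Lambda=\mathrm{diag}(q_1,\dots,q_N)$. Then $\phi(t)=e^{t(Q-\Lambda)}$, and
under the assumptions of Theorem~\ref{thm:main},
\begin{equation}\label{eq:closed}
\tilde G(s)=\Big[I+\Big(\int_0^T e^{t(sI+\Lambda-Q)}\dd t\Big)(sI-Q)\Big]^{-1}.
\end{equation}
In particular, this inverse exists.
\end{corollary}

\begin{proof}
Multiply $1-Z_J(t)=\int_0^t q_{J(u)}Z_J(u)\dd u$ by $1_{\{J(t)=j\}}$ and apply
$\E_i$. The Markov property at time $u$ yields
\[
e^{tQ}-\phi(t)=\int_0^t\phi(u)\Lambda e^{(t-u)Q}\dd u .
\]
So $\phi$ is continuous, and hence continuously differentiable. Multiplying on the
right by $e^{-tQ}$ and differentiating gives $\phi'=\phi\,(Q-\Lambda)$. As
$\phi(0)=I$, the first assertion follows.

With $A=sI+\Lambda-Q$, the system \eqref{eq:main} now reads
$\big(I-\int_0^Te^{-tA}\dd t\,\Lambda\big)\tilde G(s)=e^{-TA}$. Substituting
$\Lambda=A-(sI-Q)$ and $\int_0^Te^{-tA}A\dd t=I-e^{-TA}$, we get
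\[
\Big[e^{-TA}+\Big(\int_0^Te^{-tA}\dd t\Big)(sI-Q)\Big]\tilde G(s)=e^{-TA}.
\]
Multiplying on the left by $e^{TA}$ proves \eqref{eq:closed}.
\end{proof}

The Laplace transforms of $\phi$ and $\psi$ found in \cite[(3.7)--(3.8)]{source}
follow as well. For $\mathrm{Re}(\omega)>0$ they are $(\omega I+\Lambda-Q)^{-1}$ and
$(\omega I+\Lambda-Q)^{-1}\Lambda$, respectively.

\subsection{$\mathbf{B_2}$ (Inconsistent behavior)}

Let $T_1,T_2,\dots$ be independent copies of a random variable $T$ with values in
$(0,\infty)$, independent of $J$ and of the $\xi_n$. Now $\nu$ is the first $n$ with
$\tau_n-\tau_{n-1}>T_n$, and $G=\tau_{\nu-1}+T_\nu$. The events
$\{\xi_n>q_{\max}T_n\}$ are independent with common probability
$p=\E[e^{-q_{\max}T}]>0$, so $G$ is again almost surely finite.

In the proof of Theorem~\ref{thm:main}, let $g$ average over all pairs
$(\xi_n,T_n)$, and condition on the first pair. This gives \eqref{eq:path} with
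its right-hand side averaged over $T$. Fubini's theorem still applies, because
$\int_0^\infty q_{x(t)}Z_x(t)\dd t\leq1$. For $\mathrm{Re}(s)\geq0$ we obtain
\begin{equation}
\tilde G_{ij}(s)=\E\big[e^{-sT}\phi_{ij}(T)\big]
+\sum_{k=1}^N\tilde G_{kj}(s)\,\E\Big[\int_0^Te^{-st}\psi_{ik}(t)\dd t\Big],
\end{equation}
which is \cite[(3.18)]{source}. The absolute values of the coefficients in each row
sum to at most $1-p<1$, so the solution is unique. No moment condition on $T$ is
needed.

\subsection{$\mathbf{B_3}$ (Consistent behavior)}

Here one random $T\in(0,\infty)$, independent of $J$ and of the $\xi_n$, is used for
all attempts. Given $T$, the driver has behavior B$_1$. By
Corollary~\ref{cor:closed}, for $\mathrm{Re}(s)\geq0$,
\begin{equation}
\tilde G(s)=\E\bigg[\Big[I+\Big(\int_0^T e^{t(sI+\Lambda-Q)}\dd t\Big)(sI-Q)\Big]^{-1}\bigg].
\end{equation}
The expectation exists because each entry of the inverse is a conditional LST and
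has modulus at most one. This is \cite[(3.19)--(3.20)]{source} in solved form.

\section{Examples}\label{sec:examples}

We end with two cases that can be checked by hand.

\subsection{Example 1: no platooning}

Take $N=1$, $Q=0$ and $q_1=q>0$. Then \eqref{eq:closed} reduces to
\[
\tilde G(s)=\Big[1+s\,\frac{e^{(s+q)T}-1}{s+q}\Big]^{-1}
=\frac{(s+q)e^{-(s+q)T}}{s+qe^{-(s+q)T}},
\]
the classical formula for Poisson traffic; see \cite[Section~3]{platoon}.

\subsection{Example 2: the factor $q_j$ in $\psi_{ij}$}

Take $N=2$, $\mu_{12}>0$ and $q_1=q_2=q\neq1$, so that $\phi(t)=e^{-qt}e^{tQ}$.
Suppose that \eqref{eq:main} held with $\psi_{11}=q\phi_{11}$ and
$\psi_{12}=\phi_{12}$, as printed in \cite[(3.4)]{source}. Set $s=0$ and $i=1$, and
sum over $j$. The rows of $\tilde G(0)$ sum to one, so we would have
\[
1=e^{-qT}+\int_0^T\big(q\phi_{11}(t)+\phi_{12}(t)\big)\dd t
=1+(1-q)\int_0^T\phi_{12}(t)\dd t .
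\]
This is false, since $\phi_{12}(t)>0$ for $t>0$. The theorem must therefore be read
with $\psi$ as in \eqref{eq:phi}, which is how its proof in \cite{source} reads it.

\begin{thebibliography}{10}

\bibitem{platoon}
Abhishek, M.~A.~A. Boon, M.~Mandjes, and R.~N\'u\~nez-Queija.
Congestion analysis of unsignalized intersections: The impact of impatience and
Markov platooning.
\emph{European Journal of Operational Research}, 273, 2019. arXiv:1802.06732.

\bibitem{source}
Abhishek, M.~Boon, and R.~N\'u\~nez-Queija.
Applications of the $M^X/\text{semi-Markov}/1$ queue to road traffic.
arXiv:1812.02406, 2018.

\bibitem{adams}
W.~F. Adams.
Road traffic considered as a random series.
\emph{Journal of the Institution of Civil Engineers}, 4:121--130, 1936.

\bibitem{air}
S.~Asmussen, J.~Ivanovs, and A.~R{\o}nn Nielsen.
Time inhomogeneity in longest gap and longest run problems.
arXiv:1510.00579, 2015.

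\bibitem{alt}
S.~Asmussen, L.~Lipsky, and S.~Thompson.
Markov renewal methods in restart problems in complex systems.
In \emph{The Fascination of Probability, Statistics and their Applications}.
Springer, 2016.

\bibitem{cox}
D.~R. Cox.
Some statistical methods connected with series of events.
\emph{Journal of the Royal Statistical Society, Series B}, 17:129--164, 1955.

\bibitem{cookbook}
W.~Fischer and K.~Meier-Hellstern.
The Markov-modulated Poisson process (MMPP) cookbook.
\emph{Performance Evaluation}, 18:149--171, 1993.

\bibitem{lando}
D.~Lando.
On Cox processes and credit risky securities.
\emph{Review of Derivatives Research}, 2:99--120, 1998.

\bibitem{tanner}
J.~C. Tanner.
The delay to pedestrians crossing a road.
\emph{Biometrika}, 38:383--392, 1951.

\bibitem{weiss}
G.~H. Weiss and A.~A. Maradudin.
Some problems in traffic delay.
\emph{Operations Research}, 10:74--104, 1962.

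\end{thebibliography}

\end{document}
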